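# Quasi-Polynomial Simulation of Few-Body Observables in Dense Constant-Depth Quantum Circuits with Bounded Spectral Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Pauli-path simulation gives unbiased gradients, but its cost can grow exponentially with the summed magnitudes of the rotation angles. This excludes fully connected circuits at their natural scaling, where each qubit has $n$ couplings of size $n^{-1/2}$. We show that it suffices to bound the spectral norm of the coupling matrices. Consider a constant number of all-to-all Ising layers of constant spectral norm, separated by arbitrary single-qubit gates. We compute few-body expectation values and gradients to error $\epsilon$ deterministically in time $n^{O(\log(n/\epsilon))}$, for every choice of couplings and every pure product input. For random product inputs that average to the maximally mixed state, a stochastic simulator reaches root-mean-square error $\epsilon$ in polynomial time at any depth, provided the spectral norms have bounded sum. The main tool is a dimension-free bound on nested commutators that holds in every state. The worst-case theorem cannot be extended to bounded Euclidean row norms unless decisional Diffie–Hellman has a quasi-polynomial classical algorithm.

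## 1 Introduction

A classical simulator that can follow a variational algorithm through training serves two purposes. It supplies initial parameters, and it marks a region where the training itself offers little quantum advantage. Pauli-based methods are a leading candidate [1]. The stochastic Pauli-path simulator (SPPS) of Zhang et al. [2] removes their truncation bias by sampling paths and differentiating each sample. Its sample bound is proportional to $\kappa(\theta)=\prod_j(1+|\sin 2\theta_j|)$, and [2] attributes exponential growth of $\kappa$ to the hardness of quantum simulation itself.

Dense circuits test this interpretation. The quantum approximate optimization algorithm (QAOA) on a dense spin glass uses about $n^2$ rotations of size $n^{-1/2}$ per layer. So does a fully connected quantum neural network with Xavier scaling. Each qubit is then coupled at order one to the others, every light cone covers the system, and $\log\kappa$ is of order $n^{3/2}$. The spectral norm of the coupling matrix, however, stays bounded.

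Earlier guarantees use other kinds of structure. Pauli propagation is accurate for random gates [3] and in small parameter patches [4]. Cluster expansions handle constant-time dynamics on graphs of bounded degree [5]. Recent algorithms treat long-range models [6] and all-to-all models with disorder of fixed rank [7]. For QAOA, the infinite-size energy of random dense instances is computable [8, 9], as is the two-layer energy on planar graphs [10]. On general graphs, exact evaluation is hard from two layers onward [11, 12], and Hadfield [12] asks how much of this hardness survives at inverse-polynomial error. Results for random couplings do not settle the question for training, since trained couplings are no longer independent.

The question we address is whether a bound on the spectral norm alone makes dense variational circuits classically simulable. For few-body observables and a constant number of layers, we prove that it does, in quasi-polynomial time. The couplings may be adversarial, and their norm may be any constant. We know of no earlier quasi-polynomial bound for this class at general constant depth. For random inputs we obtain polynomial time, also in continuous time. The change of hypothesis parallels the passage from Dobrushin's condition to a spectral condition in classical sampling [13].

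The worst-case running time is not polynomial, and its constant grows as a tower in the number of layers. Our estimates have controlled error rather than zero bias, and we do not sample full output strings.

## 2 Method

For a real symmetric $n\times n$ matrix $J$ with zero diagonal, put

$$E_J(z)=\tfrac14 z^{T}Jz,\qquad V_J=e^{-iE_J(Z_1,\dots,Z_n)}=\prod_{a<b}e^{-iJ_{ab}Z_aZ_b/2}.$$

We study the circuits and objectives

$$U=G_DV_{J^D}\cdots G_1V_{J^1}G_0,\qquad f=\operatorname{Tr}[OU\rho U^\dagger]. \tag{1}$$

Each $G_\ell$ is a tensor product of arbitrary single-qubit unitaries, $\rho$ is a product state, and $O$ is a Pauli string of weight $w\ge1$. We call $U$ a *$(D,K)$-circuit* if $\|J^\ell\|\le K$ for all $\ell$, where $\|\cdot\|$ is the spectral norm. Depth always counts these dense layers. Throughout, $n\ge2$ and $0<\epsilon<1$. Running times count real arithmetic operations, evaluations of elementary functions, and uniform or Gaussian samples.

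We begin with an obstruction for Pauli paths and then give two positive results. The proofs are in the appendices.

**Proposition 1 (Obstruction for Pauli paths).** *There is a $(1,1)$-circuit on $n+1$ qubits, with a product input and $w=1$, on which every unbiased importance sampler of individual Pauli paths has second moment at least $e^{2\sqrt n-O(1)}$. Keeping only the paths with at most $k$ sine factors gives error $\Omega(n)$ for all $2\le k\le\sqrt n/4$.*

**Theorem 2 (Worst-case simulation).** *For all fixed $D$, $K>0$ and $\eta>0$, there are a constant $C$ and a deterministic algorithm with the following guarantee. For every $(D,K)$-circuit and every pure product input, it computes $f$ to additive error $\epsilon$ in time*

$$n^{\,Cw+\eta\ln(n/\epsilon)}.$$

**Theorem 3 (Polynomial time for random inputs).** *Let $D$ be arbitrary, and suppose we are given positive bounds $k_\ell\ge\|J^\ell\|$ with $\sum_\ell k_\ell\le\Lambda$. Let $\rho$ be a random product state, independent of the circuit, with $\mathbb E\rho=I/2^n$. A randomized algorithm, given $\rho$, outputs $\hat f$ with $\mathbb E|\hat f-f|^2\le\epsilon^2$ in time*

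$$Dn^2\,(2^w/\epsilon)^{O(e^{4\Lambda})}.$$

*The expectation is over $\rho$ and the algorithm's randomness.*

Theorem 3 estimates the output on each individual input, such as a uniformly random bit string. Neither theorem averages over the circuit.

Theorem 2 rests on a substitute for the light cone. For a Pauli string $P$ of weight $|P|$, let $\operatorname{ad}_P$ be the composition of the commuting maps $W\mapsto[P_b,W]$ over the sites $b$ in its support. For the identity string, it is the identity map. Define

$$\|W\|_x^2=\sup_{\|\psi\|=1}\sum_P x^{2|P|}\,\|\operatorname{ad}_P(W)\psi\|^2. \tag{2}$$

**Theorem 4 (Spectral light cone).** *For all $D$, $K>0$ and $x\ge1$, there is a computable $y=y(D,K,x)$, independent of $n$, such that every $(D,K)$-circuit and every operator $W$ satisfy*

$$\|U^\dagger WU\|_x\le\|W\|_y.$$

In particular, for fixed $w$, the sum $\sum_b\|[X_b,U^\dagger OU]\psi\|^2$ is bounded independently of $n$ in every state $\psi$. The operator-size bounds for all-to-all models in [14, 15] concern the infinite-temperature average. That average says nothing about a particular polarized input.

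**The deterministic simulator.** Absorb the input into $G_0$, so that it is $|0^n\rangle$. Let $\Pi_m$ project onto the strings with at most $m$ ones. The algorithm has three steps.

1. Represent the $3n$ single-site Pauli operators as matrices on the range of $\Pi_m$, with $m=O(w+\log(n/\epsilon))$.
2. Advance all of these matrices through each layer, lowering $m$ as the circuit proceeds. With $\sigma^+=|0\rangle\langle1|$, the update uses the exact relation
$$V_J^\dagger\sigma_a^+V_J=\sigma_a^+\exp\Big(i\sum_bJ_{ab}Z_b\Big). \tag{3}$$
3. Multiply the $w$ matrices that make up $O$, and read off the entry at $|0^n\rangle$.

Evolving single-site operators goes back to Deutsch and Hayden [16], and Hamming balls are used to simulate peaked shallow circuits in [17]. Here the state $U|0^n\rangle$ need not be close to any small Hamming ball. Theorem 4 instead confines the *disturbance* created by each evolved operator. Because (3) is evaluated as a matrix exponential, a mean field of size $\sqrt n$ amplifies errors only polynomially. The path expansion in Proposition 1 pays $e^{\sqrt n}$ for the same field.

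**The stochastic simulator.** This algorithm also has three steps.

1. Replace each layer by a weak measurement of every $Z_b$, followed by single-qubit rotations determined by $J$ times the record. The state remains a product state. On average, this implements $V_J$ with some dephasing.
2. Repeat the simulation at several larger dephasing strengths.
3. Extrapolate to zero dephasing.

The measurement-and-feedback construction is due to Kafri, Taylor and Milburn [18], and noise extrapolation appears in [19, 20]. We prove that the spectral norm controls both the dephasing required and a half-plane of complex noise strengths on which the evolved observable stays bounded.

It is natural to ask whether bounded row norms would suffice for Theorem 2, since they already bound each qubit's mean-square field at infinite temperature.

**Proposition 5 (Row norms do not suffice).** *Every Ising layer on $n$ qubits can be implemented to error $\epsilon$ by seven Ising layers satisfying $\max_a\sum_bJ_{ab}^2\le1$, using single-qubit gates and $\operatorname{poly}(n,1/\epsilon)$ ancillas in $|+\rangle$. If Theorem 2 held with this row norm in place of the spectral norm, decisional Diffie–Hellman in prime-order subgroups of $\mathbb Z_p^*$ would be solvable in time quasi-polynomial in $\log p$.*

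## 3 Applications

We give analytical consequences for optimization and report no numerical experiments. The trainable parameters are the couplings $J^\ell_{ab}$ and a bounded number of Pauli-rotation angles per qubit and layer.

**Corollary 6 (Gradients and training).** *Fix $D$, $K$ and $w$, and consider $(D,K)$-circuits with pure product inputs.*

1. *The full gradient of $f$ can be computed to Euclidean error $\epsilon$ in time $n^{O(\log(n/\epsilon))}$.*
2. *Suppose a classical optimizer uses $T$ shots. In each shot it adaptively chooses such a circuit and input, and reads out at most $w$ qubits. Its whole trajectory can be sampled to total variation error $\epsilon$ with additional time $T\,n^{O(\log(nT/\epsilon))}$.*
3. *For every $J$ with $\|J\|\le1$, consider $D$-layer QAOA with cost operator $E_J(Z)$ and cost angles in $[-K,K]$. Angles whose energy is within $\epsilon$ of the best in this range can be found in time $n^{O(\log(n/\epsilon))}$.*

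*Proof.* By the parameter-shift rule [21], each derivative is half the difference of two values with that parameter shifted by $\pm\pi/2$. A shift raises a spectral norm by at most $\pi/2$. Applying Theorem 2 to each of the $O(Dn^2)$ components proves (1).

For (2), the outcome distribution of a shot is the Walsh transform of at most $2^w$ Pauli expectations. Compute each to error $\epsilon/(2^wT)$, and sample from a probability vector nearest in $\ell_1$ to the result. Each shot has total variation error at most $\epsilon/T$, whatever the history. Couple the two processes shot by shot.

For (3), the energy is a sum of $O(n^2)$ terms of weight two, and its partial derivatives are $O(n^2)$. It suffices to search a grid of $(n/\epsilon)^{O(D)}$ angle vectors. ∎

Gradient flow preserves the spectral condition for bounded times. If the loss takes values in $[0,1]$, then $\int\|\dot\theta\|_2^2\,dt\le1$. Thus $\|\theta(t)-\theta(0)\|_2\le\sqrt t$, and each spectral norm increases by at most $\sqrt{2t}$.

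In the setting of Theorem 3, parameter shifts give the gradient to root-mean-square error $\epsilon$ in time $\operatorname{poly}(n,D,1/\epsilon)$ for fixed $\Lambda$ and $w$. That theorem also covers noncommuting interactions.

**Corollary 7 (Continuous time).** *Let*

$$H=\tfrac14\sum_{a\ne b}\sum_{\mu,\nu}\mathsf J_{a\mu,b\nu}\,\sigma_a^\mu\sigma_b^\nu+\sum_aH_a,$$

*where $\mathsf J$ is a real symmetric $3n\times3n$ matrix with zero diagonal blocks and $H_a$ acts on qubit $a$. Suppose $t\|\mathsf J\|$ and $w$ are bounded and $t\|H_a\|\le\operatorname{poly}(n)$. For inputs as in Theorem 3, $\operatorname{Tr}[Oe^{-iHt}\rho e^{iHt}]$ can be estimated to root-mean-square error $\epsilon$ in time $\operatorname{poly}(n,1/\epsilon)$.*

*Proof.* Label the qubits by distinct vectors $v_a\in\mathbb F_3^k$, with $k=\lceil\log_3n\rceil$. Each of the $O(n)$ affine functions $\xi:\mathbb F_3^k\to\mathbb F_3$ assigns the Pauli axis $\xi(v_a)$ to qubit $a$. These axes are uniform and pairwise independent.

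Let $H_\xi$ contain the two-body terms that match these axes. The two-body part of $H$ is the average of $9H_\xi$. In a product basis, $H_\xi$ is an Ising Hamiltonian whose matrix is a principal submatrix of $\mathsf J$. A first-order product formula with error $\epsilon/4$ therefore has the form (1), with polynomial depth and $\Lambda=9t\|\mathsf J\|$. Apply Theorem 3 with error $\epsilon/2$. ∎

Two questions remain open. Can Theorem 2 be made polynomial? Does it extend to continuous time for every product input?

## Appendix A: Proof of Theorem 4

### A.1 The commutator norm as a tensor power

On one site, consider the eight-dimensional space of tensors $F=\sum_iW_i\otimes\psi_i$, where each $W_i$ is a $2\times2$ matrix and $\psi_i\in\mathbb C^2$. Its basis elements are $|p\rangle\langle q|\otimes|r\rangle$, labelled by the eigenvalues $p,q,r\in\{\pm1\}$ of $Z$. Define a linear map into $\mathbb C^2\oplus\mathbb C^6$ by

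$$M_x(W\otimes\psi)=\big(W\psi,\;x[X,W]\psi,\;x[Y,W]\psi,\;x[Z,W]\psi\big).$$

This map is invertible. Indeed, $M_xF=0$ implies $\sum_iW_iB\psi_i=0$ for $B=I,X,Y,Z$, and hence for every $B$. Taking $B=|q\rangle\langle r|$ gives $F=0$.

On $n$ sites,

$$M_x^{\otimes n}(W\otimes\psi)=\big(x^{|P|}\operatorname{ad}_P(W)\psi\big)_P. \tag{4}$$

This is immediate when $W$ and $\psi$ are products, and it extends by bilinearity.

Let $g$ be a single-qubit unitary. Then

$$[\sigma,g^\dagger Wg]\,g^\dagger\psi=g^\dagger[g\sigma g^\dagger,W]\psi,$$

and conjugation by $g$ rotates $X,Y,Z$ orthogonally. The linear map $W\otimes\psi\mapsto g^\dagger Wg\otimes g^\dagger\psi$ therefore preserves $\|M_xF\|$ for all $F$. This has two consequences.

* Conjugation by any $G_\ell$ preserves $\|\cdot\|_x$.
* The gate $g=e^{-i\phi Z}$ multiplies a basis element by $e^{i\phi\nu}$, where $\nu=p-q+r$. Basis elements with different $\nu$ thus have orthogonal images under $M_x$.

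### A.2 The action of one layer

Write $E=E_J$ and $V=V_J$. The map $W\otimes\psi\mapsto V^\dagger WV\otimes V^\dagger\psi$ multiplies the basis element $(p,q,r)\in\{\pm1\}^{3n}$ by $e^{i(E(p)-E(q)+E(r))}$. Put

$$\nu=p-q+r,\qquad \alpha=(q-r)/2,\qquad \beta=(q-p)/2.$$

Then $p=\nu+2\alpha$, $r=\nu+2\beta$ and $q=\nu+2\alpha+2\beta$. Since $E$ is quadratic,

$$E(p)-E(q)+E(r)=E(\nu)-2\alpha^TJ\beta. \tag{5}$$

By the orthogonality just proved, multiplication by $e^{iE(\nu)}$ preserves $\|M_x^{\otimes n}F\|$. It remains to control the operator $\Phi$ that multiplies by $e^{-2i\alpha^TJ\beta}$. Let $c_0=\|M_1\|\,\|M_1^{-1}\|\ge1$, an absolute constant.

**Lemma 8.** *If $\|J\|\le K$, $x\ge1$ and $y=2c_0x\exp(8c_0^2K^2x^2)$, then $\|M_x^{\otimes n}\Phi F\|\le\|M_y^{\otimes n}F\|$ for every $F$.*

*Proof.* On one site, let $\pi$ project onto the summand $\mathbb C^6$. Put $S_x=(1-\pi)+x\pi$, so that $M_x=S_xM_1$. Regard $\alpha$ and $\beta$ as multiplication operators, and set

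$$\hat\alpha=M_1\alpha M_1^{-1},\qquad \hat\beta=M_1\beta M_1^{-1}.$$

All powers of these operators have norm at most $c_0$.

The component $W\psi$ involves only entries with $q=r$, where $\alpha=0$. Also, $M_1^{-1}(\psi,0)=I\otimes\psi$ is supported on $p=q$, where $\beta=0$. Hence

$$\hat\alpha=\pi\hat\alpha,\qquad \hat\beta=\hat\beta\pi. \tag{6}$$

We factor $\Phi$ through bosonic Fock space, $\bigoplus_k\operatorname{Sym}^k\mathbb C^n\cong\ell_2(\mathbb N_0)^{\otimes n}$. Its exponential vectors are

$$e(v)=\bigoplus_k\frac{v^{\otimes k}}{\sqrt{k!}}=\bigotimes_b\sum_k\frac{v_b^k}{\sqrt{k!}}|k\rangle.$$

If $\|T\|\le1$, the second quantization $\Gamma(T)=\bigoplus_kT^{\otimes k}$ is a contraction. For real $u,v$, it satisfies $\langle e(u),\Gamma(T)e(v)\rangle=e^{u^TTv}$.

Take $\lambda=1/(2c_0x)$ and $\mu=2K/\lambda$. Define the one-site maps

$$\mathcal B=\sum_{k\ge0}\frac{\mu^k}{\sqrt{k!}}\,S_{2x}\hat\beta^kS_y^{-1}\otimes|k\rangle,\qquad
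\mathcal A=\sum_{k\ge0}\frac{\lambda^k}{\sqrt{k!}}\,S_x\hat\alpha^kS_{2x}^{-1}\otimes\langle k|.$$

Write $\xi=\xi_0+\xi_1$ with $\xi_1=\pi\xi$. By (6), the terms with $k\ge1$ in $\mathcal B\xi$ and $\mathcal A^\dagger\xi$ depend only on $\xi_1$. Therefore

$$\|\mathcal B\xi\|^2\le\|\xi_0\|^2+\frac{4x^2}{y^2}\Big(1+c_0^2(e^{\mu^2}-1)\Big)\|\xi_1\|^2\le\|\xi\|^2,$$

$$\|\mathcal A^\dagger\xi\|^2\le\|\xi_0\|^2+\Big(\tfrac14+c_0^2x^2(e^{\lambda^2}-1)\Big)\|\xi_1\|^2\le\|\xi\|^2.$$

The first line uses $y^2=4c_0^2x^2e^{\mu^2}$, and the second uses $e^{\lambda^2}-1\le2\lambda^2$. Both maps are contractions, so their tensor powers are contractions too.

Let $F$ be a basis element, with its vectors $\alpha,\beta\in\{0,\pm1\}^n$. Then

$$\mathcal B^{\otimes n}M_y^{\otimes n}F=M_{2x}^{\otimes n}F\otimes e(\mu\beta).$$

Applying $\Gamma(-iJ/K)$ and then $\mathcal A^{\otimes n}$ gives $M_x^{\otimes n}F$ multiplied by

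$$\langle e(\lambda\alpha),\Gamma(-iJ/K)e(\mu\beta)\rangle=e^{-2i\alpha^TJ\beta}.$$

By linearity,

$$M_x^{\otimes n}\Phi=\mathcal A^{\otimes n}\big(I\otimes\Gamma(-iJ/K)\big)\mathcal B^{\otimes n}M_y^{\otimes n}.$$

The three factors before $M_y^{\otimes n}$ are contractions. ∎

Combine Lemma 8 with (4) and (5), and take the supremum over $\psi$. This gives $\|V^\dagger WV\|_x\le\|W\|_y$. Iterating $D$ times proves Theorem 4. ∎

## Appendix B: Proof of Theorem 2

### B.1 Confinement of disturbances

**Lemma 9.** *Let $U$ be a $(D,K)$-circuit, and let $B=\bigotimes_bB_b$ be a product of single-qubit unitaries with $\sum_b\|B_b-I\|^2\le s$. With $x,y$ as in Theorem 4, all integers $m,j\ge0$ satisfy*

$$\|(I-\Pi_{2m+j})\,U^\dagger BU\,\Pi_m\|\le e^{6y^2s}x^{-j}.$$

*Proof.* We have

$$\sum_Py^{2|P|}\operatorname{ad}_P(B)^\dagger\operatorname{ad}_P(B)=\bigotimes_b\Big(I+y^2\sum_{\sigma=X,Y,Z}[\sigma,B_b]^\dagger[\sigma,B_b]\Big).$$

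Since $\|[\sigma,B_b]\|\le2\|B_b-I\|$, this gives $\|B\|_y\le e^{6y^2s}$. By Theorem 4, the operator $W=U^\dagger BU$ has $\|W\|_x\le e^{6y^2s}$.

Let $N$ count the ones in a string, and put $a_S=\prod_{b\in S}\sigma_b^+$. Then $\sum_Su^{|S|}a_S^\dagger a_S=(1+u)^N$.

Let $W_T$ be the nested commutator of $W$ with the operators $\sigma_b^+$, $b\in T$. Since $\sigma^+=(X+iY)/2$, Cauchy–Schwarz gives

$$\|W_T\psi\|^2\le2^{-|T|}\sum_{P\in\{X,Y\}^T}\|\operatorname{ad}_P(W)\psi\|^2.$$

Commuting $a_S$ through $W$ gives $a_SW=\sum_{T\subseteq S}W_Ta_{S\setminus T}$. Applying Cauchy–Schwarz again,

$$\begin{aligned}
\|(1+x^2)^{N/2}W\phi\|^2&=\sum_Sx^{2|S|}\|a_SW\phi\|^2\\
&\le\sum_{R,T}(2x^2)^{|R|+|T|}\|W_Ta_R\phi\|^2\\
&\le\|W\|_x^2\,\|(1+2x^2)^{N/2}\phi\|^2.
\end{aligned}$$

For a unit vector $\phi=\Pi_m\phi$, the last expression is at most $\|W\|_x^2(1+x^2)^{2m}$. The first is at least $(1+x^2)^{2m+j}\|(I-\Pi_{2m+j})W\phi\|^2$. Comparing the two proves the lemma. ∎

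### B.2 The algorithm

Let $U_\ell$ be the circuit up to and including $G_\ell$. Write $A^{(\ell)}=U_\ell^\dagger AU_\ell$ and $[A]_m=\Pi_mA\Pi_m$. Lemma 9 applies to every $U_\ell$ after padding with zero layers. Fix $x\ge2$, and set

$$\Xi=6+2K\sqrt n,\qquad \tau=\frac{\epsilon}{9w\,\Xi^D},\qquad j=\left\lceil\frac{6y^2\max(K^2,4w)+\ln(1/\tau)}{\ln x}\right\rceil.$$

The cutoffs are $m_D=j$ and $m_{\ell-1}=2m_\ell+j$.

At level $\ell$ we store a Hermitian matrix $\hat\sigma$ for every single-site Pauli operator $\sigma$. Let $\delta_\ell$ be the largest error $\|\hat\sigma-[\sigma^{(\ell)}]_{m_\ell}\|$. The level-zero matrices are written down exactly, so $\delta_0=0$.

For $\sigma$ on qubit $a$, write

$$G_\ell^\dagger\sigma G_\ell=\zeta Z_a+(\omega\sigma_a^++\text{h.c.}),$$

where $\zeta$ is real and $|\zeta|,|\omega|\le1$. By (3),

$$\sigma^{(\ell)}=\zeta Z_a^{(\ell-1)}+\big(\omega\,\sigma_a^{+(\ell-1)}e^{ih}+\text{h.c.}\big),\qquad h=\sum_bJ^\ell_{ab}Z_b^{(\ell-1)}. \tag{7}$$

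The algorithm evaluates (7) on the stored matrices, with $\hat\sigma_a^+=(\hat X_a+i\hat Y_a)/2$ and $\hat h=\sum_bJ^\ell_{ab}\hat Z_b$. It computes $e^{i\hat h}$ to error $\tau$, and compresses the result to the range of $\Pi_{m_\ell}$. The new matrix is Hermitian.

### B.3 Error and running time

Put $\Pi=\Pi_{m_\ell}$ and $\Pi'=\Pi_{m_{\ell-1}}$. Every row of $J^\ell$ has Euclidean norm at most $K$. Hence

$$\|h\|\le K\sqrt n,\qquad \|\hat h-\Pi'h\Pi'\|\le K\sqrt n\,\delta_{\ell-1}.$$

For $0\le t\le1$, the operator $e^{ith}$ is the conjugate by $U_{\ell-1}$ of $\bigotimes_be^{itJ^\ell_{ab}Z_b}$. Lemma 9 with $s=K^2$ gives

$$\|(I-\Pi')e^{ith}\Pi\|\le\tau. \tag{8}$$

Duhamel's formula reads

$$\Pi'e^{ih}\Pi-e^{i\hat h}\Pi=i\int_0^1e^{i(1-t)\hat h}\Big[(\Pi'h\Pi'-\hat h)\Pi'+\Pi'h(I-\Pi')\Big]e^{ith}\Pi\,dt.$$

Since $\hat h$ is Hermitian, this has norm at most $K\sqrt n(\delta_{\ell-1}+\tau)$. Insert $\Pi'$ between the two factors in (7), and use (8). This gives

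$$\big\|\Pi\sigma_a^{+(\ell-1)}e^{ih}\Pi-\Pi\hat\sigma_a^+e^{i\hat h}\Pi\big\|\le(1+K\sqrt n)(\delta_{\ell-1}+\tau).$$

As long as $\delta_{\ell-1}\le1$, approximating the exponential adds at most $2\tau$. Summing the three terms of (7) yields

$$\delta_\ell\le\Xi(\delta_{\ell-1}+\tau).$$

By induction, $\delta_\ell\le\tau\sum_{i=1}^\ell\Xi^i\le2\Xi^D\tau<1/w$ at every level.

Write $O=\sigma_w\cdots\sigma_1$, and define

$$\phi_i=\sigma_i^{(D)}\cdots\sigma_1^{(D)}|0^n\rangle,\qquad \hat\phi_i=\hat\sigma_i\cdots\hat\sigma_1|0^n\rangle.$$

Lemma 9 with $s=4w$ and $m=0$ gives $\|(I-\Pi_j)\phi_i\|\le\tau$. The errors $e_i=\|\hat\phi_i-\Pi_j\phi_i\|$ therefore satisfy $e_0=0$ and

$$e_i\le(1+\delta_D)e_{i-1}+\delta_D+\tau.$$

Thus $e_w\le3w(\delta_D+\tau)\le\epsilon$. The algorithm returns $\operatorname{Re}\langle0^n|\hat\phi_w\rangle$.

All matrices have dimension at most $(n+1)^{m_0}$, where

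$$m_0<2^{D+1}j=O_{D,K,x}(w)+O_{D,K}\Big(\frac{\ln(n/\epsilon)}{\ln x}\Big).$$

There are $O(Dn^2)$ matrix operations. Each costs a polynomial in the dimension and in $\log(n/\epsilon)$, with exponentials computed by scaling and squaring. Choosing $x$ large enough in terms of $D,K,\eta$ proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

### C.1 Product-state trajectories

Consider one layer with $\|J\|\le k$. For $z,z'\in\{\pm1\}^n$, put $r=(z-z')/2$ and $s=(z+z')/2$. Let $|r|$ be the number of nonzero entries of $r$, and define

$$q(r)=\tfrac12\big(k\|r\|_2^2+k^{-1}\|Jr\|_2^2\big),\qquad 0\le q(r)\le k|r|.$$

For $\gamma\in\mathbb C$, let $\mathcal V_\gamma$ multiply $|z\rangle\langle z'|$ by $\exp(-ir^TJs-\gamma q(r))$. Since $E_J(z)-E_J(z')=r^TJs$, the map $\mathcal V_0$ is the true layer.

For real $\gamma\ge1$, implement $\mathcal V_\gamma$ as follows. Measure each qubit with the Kraus operators

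$$L(v_b)=(k/2\pi)^{1/4}e^{-k(v_b-Z_b)^2/4},\qquad v_b\in\mathbb R.$$

Draw independent standard Gaussian vectors $g,g'$. Then apply $\bigotimes_ae^{-iu_aZ_a/2}$, where

$$u=Jv+\sqrt{\gamma-1}\,\big(\sqrt k\,g+Jg'/\sqrt k\big).$$

The measurement multiplies $|z\rangle\langle z'|$ by $e^{-k\|r\|_2^2/2}$ times the density of $\mathcal N(s,I/k)$ at $v$. The rotation multiplies it by $e^{-ir^Tu}$. Integrating over $v,g,g'$ gives exactly $\mathcal V_\gamma$.

Every trajectory remains a product state. To sample $v_b$, draw an eigenvalue of $Z_b$ from the diagonal of that qubit's state, and add Gaussian noise of variance $1/k$. Then update the qubit with $L(v_b)$ and normalize.

Let $O_\gamma$ be the Heisenberg image of $O$ when every layer is replaced by its $\mathcal V_\gamma$. For $\gamma\ge1$, one trajectory costs $O(Dn^2)$. It gives an unbiased estimate of $\operatorname{Tr}[\rho O_\gamma]$ with values in $[-1,1]$.

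### C.2 A half-plane of bounded noise dependence

For $A=\sum_PA_PP$, put $\|A\|_{(t)}^2=\sum_P(1+t)^{|P|}|A_P|^2$. Weighting by operator size follows the approach of [14, 15].

**Lemma 10.** *Let $c=e^{-4\Lambda}/2$. Then $\|O_\gamma\|_{(0)}\le2^{w/2}$ whenever $\operatorname{Re}\gamma\ge-c$.*

*Proof.* We show that one Heisenberg layer is a contraction from $\|\cdot\|_{(t)}$ to $\|\cdot\|_{(t')}$, provided $t=t'e^{4k}\le1$ and $t'\ge2c$.

The operators with a fixed vector $r$ form an invariant sector. In this sector, each site in the support of $r$ carries $\sigma^+$ or $\sigma^-$, and each other site carries a combination of $I$ and $Z$. Different sectors are orthogonal in both norms.

Within a sector, the layer multiplies by $e^{-\gamma q(r)}$, and by $e^{iu_bZ_b}$ on each site outside the support, where $u=Jr$. Suppose such a site changes from $\xi_0I+\xi_1Z$ to $\xi_0'I+\xi_1'Z$. The sum $|\xi_0|^2+|\xi_1|^2$ is preserved, and

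$$|\xi_1'|^2\le(1+k)|\xi_1|^2+(1+1/k)u_b^2|\xi_0|^2.$$

Since $t'(1+k)\le t$, this site map has squared norm at most $1+t'(1+1/k)u_b^2$. Also, $\sum_bu_b^2\le k^2|r|$. The squared norm of the whole sector map is therefore at most

$$\Big[\frac{1+t'}{1+t}\,\exp\big(t'k(1+k)+2ck\big)\Big]^{|r|}.$$

The bracket is at most one, because

$$\ln\frac{1+t}{1+t'}\ge\frac{t-t'}2\ge t'(2k+4k^2)\ge t'k(1+k)+2ck.$$

Single-qubit gates preserve every $\|\cdot\|_{(t)}$. Start from $\|O\|_{(1)}=2^{w/2}$ and pass backward through the circuit. The parameter $t$ never falls below $e^{-4\Lambda}=2c$. ∎

### C.3 Extrapolation

The function $\gamma\mapsto O_\gamma$ is entire. For $m\ge1$, take the nodes $\gamma_j=1+j/m$, $0\le j\le m$, and define

$$b(\gamma)=\prod_{j=0}^m\frac{\gamma-\gamma_j}{\gamma+\gamma_j+2c},\qquad a_j=-\frac{b(0)}{b'(\gamma_j)}\,\frac{2c}{\gamma_j(\gamma_j+2c)}.$$

Apply the residue theorem in the half-plane $\operatorname{Re}\gamma\ge-c$ to

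$$O_\gamma\,\frac{b(0)}{b(\gamma)}\,\frac{2c}{\gamma(\gamma+2c)}.$$

Its residues are $O_0$ and the operators $-a_jO_{\gamma_j}$. It is $O(|\gamma|^{-2})$ at infinity, and $|b|=1$ on the boundary line. Since $\frac1{2\pi}\int_{\mathbb R}\frac{2c}{c^2+u^2}\,du=1$, Lemma 10 gives

$$\Big\|O_0-\sum_ja_jO_{\gamma_j}\Big\|_{(0)}\le2^{w/2}|b(0)|\le2^{w/2}(1+c)^{-m}. \tag{9}$$

The coefficients satisfy

$$\sum_j|a_j|\le\sum_j\frac{5^{m+1}m^m}{j!\,(m-j)!}\le5\cdot28^m.$$

For any operator $A$, the assumption on the input gives

$$\mathbb E_\rho|\operatorname{Tr}[\rho A]|^2\le\mathbb E_\rho\operatorname{Tr}[\rho A^\dagger A]=\|A\|_{(0)}^2.$$

Choose $m=O(e^{4\Lambda}\ln(2^w/\epsilon))$ so that (9) is at most $\epsilon/2$. The mean-square bias is then at most $\epsilon^2/4$.

Sample $j$ with probability proportional to $|a_j|$. Run a trajectory at $\gamma_j$, and multiply its output by $\operatorname{sgn}(a_j)\sum_i|a_i|$. The average of $\lceil100\cdot28^{2m}/\epsilon^2\rceil$ independent samples has variance at most $\epsilon^2/4$ for every input. This proves Theorem 3. ∎

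## Appendix D: Proofs of the two obstructions

### D.1 Proposition 1

Couple qubit $0$ to each of $n$ others with strength $\theta=n^{-1/2}$, so that $\|J\|=1$. Take the input $|+\rangle|0^n\rangle$ and the observable $X_0$. By (3), $f=\cos\sqrt n$.

The contributing paths are the even subsets $S\subseteq[n]$, with values $(-1)^{|S|/2}\cos^{n-|S|}\theta\,\sin^{|S|}\theta$. Their absolute values sum to at least

$$\tfrac12(\cos\theta+\sin\theta)^n=e^{\sqrt n-O(1)}.$$

By Cauchy–Schwarz, the second moment of an unbiased importance sampler is at least the square of this sum.

Now put $t_j=\binom nj\cos^{n-j}\theta\,\sin^j\theta$. For $j+2\le\sqrt n/4$,

$$\frac{t_{j+2}}{t_j}=\frac{(n-j)(n-j-1)}{(j+1)(j+2)}\tan^2\theta\ge4.$$

The truncated alternating sum thus has magnitude at least three quarters of its last term. That term is at least $t_2=\Omega(n)$, whereas $|f|\le1$. ∎

### D.2 Proposition 5

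The gadget is a collective-spin version of a geometric-phase gate [22]. Let the target be $V_A$, and write $E=E_A$. Up to a global phase, we may assume $|A_{ab}|\le\pi$.

Give each data qubit $a$ its own $M\ge\pi^2n$ ancillas, and let $\Omega$ be the state with all ancillas in $|+\rangle$. Put

$$\theta=M^{-1/2},\qquad Q_a=\theta\sum_iZ_{a,i},\qquad \bar X_a=\frac1M\sum_iX_{a,i},\qquad R=\exp\Big(\frac{i\theta}2\sum_{a,i}Z_aY_{a,i}\Big).$$

In a product basis, $R$ is an Ising layer with maximum row norm one. For $|t|\le1$, the layer $e^{itE(Q)}$ has row norms at most $\pi\sqrt{n/M}\le1$. Moreover,

$$Q_a^\pm:=R^{\mp1}Q_aR^{\pm1}=Q_a\cos\theta\pm Z_a\frac{\sin\theta}{\theta}\bar X_a.$$

Thus

$$e^{-iE(Q^+)/2}\,e^{-iE(Q^-)/2}\,e^{iE(Q)} \tag{10}$$

is a product of seven admissible layers.

Every factor commutes with the data operators $Z_a$, so fix their values $z$. If $Q^\pm$ is replaced by $Q\pm z$, then (10) equals $e^{-iE(z)}$, because

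$$E(Q+z)+E(Q-z)-2E(Q)=2E(z).$$

By Duhamel's formula, the error of this replacement on $\Omega$ is at most the supremum of

$$\big\|\big(E(Q^\pm)-E(Q\pm z)\big)e^{ig(Q)}\Omega\big\| \tag{11}$$

over both signs and over real multilinear polynomials $g$ of degree two. Here the quadratic coefficients of $g$ are $O(1)$ and its linear coefficients are $O(n)$.

Let $\Delta_a=Q_a^\pm-(Q_a\pm z_a)$. This operator is within $\theta$ of $\pm z_a(\bar X_a-I)$ in norm, so $\|\Delta_a\|\le3$. For any function $F$,

$$X_{a,i}F(Q)\Omega=F(Q-2\theta Z_{a,i}e_a)\Omega,$$

where $e_a$ is the $a$-th coordinate vector. Each $Q_b$ has fourth moment at most three in $\Omega$. The mean value theorem therefore gives $\|\Delta_aF(Q)\Omega\|=O(n\theta)$, both for $F=e^{ig}$ and for $F=(Q_b\pm z_b)e^{ig}$ with $b\ne a$.

The pair $a\ne b$ contributes to (11) a bounded multiple of

$$\Delta_a(Q_b\pm z_b)+\Delta_b(Q_a\pm z_a)+\Delta_a\Delta_b.$$

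Hence (11) is $O(n^3\theta)$, uniformly in $z$. Taking $M$ to be a large multiple of $n^6/\epsilon^2$ proves the first claim.

A layer of disjoint unbounded fan-out gates is one Ising layer, up to single-qubit gates. Høyer and Špalek [23] give efficiently constructible, constant-depth, polynomial-size circuits of fan-out and single-qubit gates for the following tasks, with polynomially small error: threshold gates, iterated integer multiplication, division with remainder, and the quantum Fourier transform with any modulus.

Let $(g_1,g_2,g_3,g_4)=(g,g^a,g^b,g^c)$ lie in a subgroup of prime order $q\ge3$. Precompute the powers $g_i^{2^j}\bmod p$ classically. As in Shor's algorithm, prepare the uniform superposition

$$\sum_{e\in\mathbb Z_q^4}|e\rangle\,\Big|\prod_ig_i^{e_i}\Big\rangle,$$

and Fourier transform the four exponent registers. They then hold $v=k(1,a,b,c)$ for a uniformly random $k\in\mathbb Z_q$.

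Write into one qubit whether $v_1v_4=v_2v_3\pmod q$. This holds with probability one if $c=ab$, and with probability $1/q$ otherwise. By [23], the whole computation has constant depth with fan-out. By the first claim, it has constant depth with row norms at most one. Estimating $Z$ on the output qubit to a small constant error therefore decides the Diffie–Hellman instance. ∎
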